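\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asynchronous Block Subgradient Methods\\ with Optimal Guarantees on Every Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting a model into blocks lets concurrent processes train it without locks. For nonsmooth nonconvex objectives, Kungurtsev, Egan, Chatterjee and Alistarh analyzed such a method under bounded delays and an averaging condition on the computation times. Their guarantee concerns a block-wise differential inclusion and has no rate, and the limit need not be stationary. We change the point that a process reads and the weight given to its update. For every Lipschitz objective that is bounded below, and every schedule that keeps serving all blocks, the objective values of the resulting method converge and all its accumulation points are Clarke stationary, with probability one.

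We also determine the complexity of the problem on each individual schedule. We define the capacity $K(T)$ of a schedule up to time $T$ by a quadratic program. For small $\epsilon$, finding a $(\delta,\epsilon)$-Goldstein stationary point requires capacity of order $\Delta L^2/(\delta\epsilon^3)$, and this much is enough. Here $L$ is the Lipschitz constant and $\Delta$ the initial gap. Our method attains the bound without knowing the schedule, while the lower bound covers all randomized methods that know it in advance.
\end{abstract}

\section{Introduction}

The loss of a neural network with ReLU units or max-pooling is neither convex nor differentiable, and it is accessed only through mini-batches. Large models are also trained on many cores, whose speeds differ and change over time. A convergence theory for this setting has to handle the objective, the noise and the schedule together.

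Lock-free training in shared memory was popularized by \cite{hogwild}, and smooth nonconvex objectives were treated in \cite{lian}. For nonsmooth problems the usual tool is stochastic approximation with differential inclusions, which has asynchronous versions \cite{kushner,perkins}. Kungurtsev, Egan, Chatterjee and Alistarh \cite{keca} applied it to the stochastic subgradient method with momentum. They consider a variant \textbf{ASSM}, in which each core updates the whole vector under a lock, and a lock-free variant \textbf{PASSM}, in which the variables are partitioned among the cores. Their main result \cite[Theorem 3.1]{keca} states that the iterates spend nearly all their time near an invariant set of the block-wise inclusion $\dot x_i\in-\partial_i f(x)$; they also give a probability one version. As they point out, partitioning weakens the conclusion from $0\in\partial f(x)$ to $0\in\partial_i f(x)$ for each block separately. This loss can occur even for a convex function of three variables (Appendix~\ref{app:example}).

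The sequential theory is now much stronger. Stationarity of all accumulation points is known under a chain rule and a Sard-type condition \cite{davis,rusz,le}, and for general Lipschitz functions along the outputs of longer and longer restarted runs \cite{metel}. Zhang et al.\ \cite{zhang} gave dimension-free rates for Goldstein stationarity. Cutkosky, Mehta and Orabona \cite{cmo} obtained the optimal stochastic complexity $\Theta(\delta^{-1}\epsilon^{-3})$, and Kornowski \cite{kornowski} recently proved a matching lower bound for exact gradients. For asynchronous computation, optimal time complexities were found by Tyurin and Richt\'arik \cite{tr} for fixed speeds and by Tyurin \cite{tyurin} for arbitrary ones. These results concern smooth or convex objectives and workers that compute full gradients. The nonsmooth nonconvex case is left for future work in \cite{wuluo}.

In this paper we show that partitioning is compatible with full stationarity, and we determine what it costs in time. Table~\ref{tab:summary} compares the results with \cite{keca}. Theorem~\ref{thm:as} gives convergence with probability one, with no bound on delays, no averaging condition, and no regularity beyond Lipschitz continuity. Theorem~\ref{thm:rate} gives upper and lower bounds that match up to an absolute constant on every schedule. With one block, the upper bound is what one gets by combining \cite{cmo} with the batching of \cite{tr}. The contribution is the case of several blocks, where no core ever sees a full subgradient and the blocks are refreshed at unrelated times. We know of no earlier optimal rate in that case.

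\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & \cite[Theorem 3.1]{keca} & This paper\\
\midrule
Delays & bounded & arbitrary\\
Computation times & uniformly integrable, with local averages & finite\\
Gradient estimates & bounded & bounded variance\\
Limit & invariant set of a block-wise inclusion & Clarke stationary points\\
Rate & none & minimax optimal on each schedule\\
\bottomrule
\end{tabular}
\caption{Guarantees for partitioned asynchronous training. The right column refers to Algorithm~\ref{alg}, a modification of the method of \cite{keca}. Appendix~\ref{app:compare} compares the hypotheses in full.}\label{tab:summary}
\end{table}

The method makes two changes. First, all blocks move along one common path, and each block evaluates its partial gradient at a random point of the stretch traversed since its previous update. The blocks therefore average over the same points, however their updates interleave. Second, the path is parametrized by a logical clock that advances as far as a budget on the total staleness allows. This clock solves the quadratic program defining the capacity online, up to a constant factor. It also supplies the weights of the hard instance in the lower bound.

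Several ingredients come from earlier work. Sampling along a segment is from \cite{zhang,cmo}, and its counterpart for unclipped momentum is from \cite{zc}. Our energy estimate is a version of the heavy ball energy \cite{rusz,le}. Collecting a batch and dropping stale results follows \cite{tr}. The clock is related to delay-adaptive step sizes \cite{wu} and to greedy online packing with convex costs \cite{azar}. The lower bound uses the chain functions, progress cutoffs and random rotations of \cite{carmon,arjevani}, and a radial barrier as in \cite{dg}.

\section{Problem Formulation}

We minimize a locally Lipschitz function $f$ on $\R^n=\R^{n_1}\times\dots\times\R^{n_B}$, starting from $x_0$. A subscript $i$ denotes the $i$-th block, norms are Euclidean, and $\partial f$ is the Clarke subdifferential. The Goldstein subdifferential and the associated measure of stationarity are
\[
\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial f(x'),\qquad
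\st_\delta(x)=\operatorname{dist}(0,\partial_\delta f(x)).
\]

\begin{assumption}\label{as:f}
We have $f(x_0)-\inf f\le\Delta$. The estimator $g(x;\xi)$ is jointly measurable, and for Lebesgue almost every $x$ and every $i$,
\[
\|\nabla_i f(x)\|\le L_i,\qquad \E_\xi\, g_i(x;\xi)=\nabla_i f(x),\qquad
\E_\xi\|g_i(x;\xi)-\nabla_i f(x)\|^2\le\sigma_i^2 .
\]
\end{assumption}

Here $\Delta,L_i>0$ and $\sigma_i\ge0$. We put
\[
L^2=\sum_iL_i^2,\qquad p_i=L_i^2/L^2,\qquad b_i=\max\{1,\lceil\sigma_i^2/L_i^2\rceil\},
\]
and write $L_{\min}$ and $p_{\min}$ for the minima over $i$. The function $f$ is $L$-Lipschitz.

A \emph{job} consists of a block $i$, a start time and a later finish time. At its start, the method chooses a point $x$, using the results of jobs that have finished by then. At its finish, the job returns $g_i(x;\xi)$ for a fresh sample $\xi$. A \emph{schedule} is a family of jobs, finitely many of which start in any bounded subset of $[0,\infty)$. Only jobs are charged for time. The setting of ASSM is $B=1$ with many cores. The setting of PASSM has one core for each block.

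Set $T_{i,0}=0$. Let $T_{i,k+1}$ be the first time at which $b_i$ jobs of block $i$ that started at or after $T_{i,k}$ have finished. We call $R_{i,k}=[T_{i,k},T_{i,k+1})$ the $k$-th \emph{round} of block $i$, and write $k_i(t)$ for the index of the round containing $t$. Simultaneous events are processed in a fixed order. If $b_i=1$ and one core runs the jobs of block $i$ back to back, a round is a single job.

\subsection{Continuous-Time Reformulation}

The method has parameters $\gamma,\rho>0$ and a continuous nonincreasing function $\kappa:[0,\infty)\to(0,p_{\min}/4]$. Write $\rho_\theta=2^{-\lfloor\theta\rfloor}\rho$. Block $i$ produces \emph{stamps} $0=\theta_{i,0}<\theta_{i,1}<\cdots$, one per round. The shared \emph{clock} $c$ is the unique solution of
\begin{equation}\label{eq:clock}
c=\kappa(c)+\sum_{j=1}^Bp_j\,\theta_j^{\rm last},
\end{equation}
where $\theta_j^{\rm last}$ is the latest stamp of block $j$. We write $c(t)$ for its value after all events at real times up to and including $t$. The iterates lie on the continuous path
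\begin{equation}\label{eq:path}
x(0)=x_0,\qquad \dot x_i(\theta)=-\gamma u_{i,k}\quad\text{for }\theta\in I_{i,k}:=[\theta_{i,k},\theta_{i,k+1}),
\end{equation}
where $u_{i,k}$ is the momentum of block $i$. Future stamps are at least $c$, so the path on $[0,c]$ is determined by what has already been published.

\begin{algorithm}[H]
\caption{Asynchronous block subgradient method, as seen by block $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\theta_{i,0}=0$ and $u_{i,0}=u_{i,1}=0$. The results of round $0$ are not used.
\FOR{$k=0,1,2,\dots$}
\STATE At time $T_{i,k+1}$, \emph{commit}: set $\theta_{i,k+1}\leftarrow c$, publish $u_{i,k+1}$, and update $c$ by \eqref{eq:clock}.
\STATE Set $w_{i,k}\leftarrow\theta_{i,k+1}-\theta_{i,k}$, so that $x_i(\theta_{i,k+1})=x_i(\theta_{i,k})-\gamma w_{i,k}u_{i,k}$.
\STATE Draw $S$ uniformly from $I_{i,k}$ and $\omega$ uniformly from the unit ball. Read $\hat x_{i,k}\leftarrow x(S)+\rho_S\,\omega$.
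\STATE Let $g_{i,k}$ be the average of $g_i(\hat x_{i,k};\xi)$ over the $b_i$ jobs that complete round $k+1$.
\STATE $u_{i,k+2}\leftarrow(1-w_{i,k})u_{i,k+1}+w_{i,k}\,g_{i,k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A commit can be made by a compare-and-swap, so no lock is needed (Appendix~\ref{app:global}). If one block stalls, the others keep running, but the clock slows down and their steps shrink. Let $\mathcal F_{i,k}$ be the history of the system up to the commit at $T_{i,k+1}$, before $S$ and $\omega$ are drawn.

\begin{assumption}\label{as:s}
With probability one, every block finishes infinitely many jobs. Given $\mathcal F_{i,k}$ and the draws $S,\omega$ that follow it, the $b_i$ samples used in $g_{i,k}$ are independent copies of $\xi$.
\end{assumption}

The second condition says that dropping stale jobs does not bias the samples. It holds for any schedule that is independent of the samples. It also holds whenever each block runs one job at a time, since no job is then dropped. In that case the computation times may depend in any way on the iterates and on the samples drawn so far.

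\section{Main Convergence Results}

The proofs are in Appendix~\ref{app:proofs}. We begin with the asymptotic result.

\begin{theorem}\label{thm:as}
Let Assumptions~\ref{as:f} and~\ref{as:s} hold, and run Algorithm~\ref{alg} with $\int_0^\infty\kappa<\infty$. With probability one, $c(t)\to\infty$, and as $\theta\to\infty$:
\begin{enumerate}
\item[(i)] $f(x(\theta))$ converges, and the momenta tend to zero;
\item[(ii)] $\st_\delta(x(\theta))\to0$ for every $\delta>0$;
\item[(iii)] every accumulation point $x^*$ of $x(\theta)$ satisfies $0\in\partial f(x^*)$.
\end{enumerate}
\end{theorem}

Thus every locally uniform limit of the shifted paths $x(\theta+\cdot)$ is an equilibrium of the full inclusion $\dot x\in-\partial f(x)$. A bounded run eventually stays in any neighborhood of the Clarke stationary set. We do not claim convergence to a single point.

To state the rate, define the \emph{capacity} of the schedule by
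\begin{equation}\label{eq:cap}
\frac1{K(T)}=\min_\mu\ \sum_{i=1}^Bp_i\sum_{k\ge0}\mu(R_{i,k})^2,
\end{equation}
where $\mu$ ranges over probability measures on $[0,T]$. If all blocks have the same rounds, $K(T)$ is the number of rounds meeting $[0,T]$. In general it plays the role of an iteration count.

\begin{theorem}\label{thm:rate}
There are absolute constants $C_0,C_1>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let Assumptions~\ref{as:f} and~\ref{as:s} hold, and let $0<\epsilon\le\min\{L_{\min},\Delta/\delta\}$. Run Algorithm~\ref{alg} with
\[
\gamma=\frac{7\delta}\epsilon,\qquad \kappa\equiv\Big(\frac{\epsilon}{1200L}\Big)^2,\qquad \rho=\min\Big\{\frac\delta2,\frac\Delta{2L}\Big\}.
\]
Stop when $c\ge N:=24000\Delta/(\delta\epsilon)$, and return $\bar x=x(\Theta)$ for an independent $\Theta$ uniform on $[0,N-1]$. Then $\E\,\st_\delta(\bar x)\le\epsilon$. The method has stopped by any time $T$ at which
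\[
K(T)\ge C_1\frac{\Delta L^2}{\delta\epsilon^3}.
\]
\item[(b)] Fix $\Delta,L_i,\sigma_i,\delta$ and
\begin{equation}\label{eq:range}
0<\epsilon\le\frac1{100}\min\Big\{\frac\Delta\delta,\frac{\delta L_{\min}^2}\Delta\Big\}.
\end{equation}
Fix a deterministic schedule in which every block finishes infinitely many jobs, and a time $T$ with
\[
K(T)\le C_0\frac{\Delta L^2}{\delta\epsilon^3}.
\]
If all $n_i$ are large enough, then for every randomized method there is an instance satisfying Assumption~\ref{as:f} on which the output $\bar x$ at time $T$ has $\st_\delta(\bar x)\ge1.08\,\epsilon$ with probability at least $0.99$. In particular $\E\,\st_\delta(\bar x)>\epsilon$. This holds even if the method knows the schedule and each job also returns the exact value of $f$.
\end{enumerate}
\end{theorem}

The proof gives $C_0=2\cdot10^{-6}$ and $C_1=7\cdot10^{10}$; we have not optimized them. They do not depend on the dimension, the number of blocks, the number of cores or the delays. The range \eqref{eq:range} does not depend on the schedule. For $B=1$ it is essentially the range of the lower bound in \cite{cmo}. We make no claim of optimality outside this range or in low dimension.

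For cores of constant speed, the capacity can be evaluated.

\begin{corollary}\label{cor}
Suppose block $i$ is served by cores that run jobs back to back from time $0$, with durations $h_{i,1},h_{i,2},\dots$ Let $\tau_i=\min\{t:\sum_j\lfloor t/h_{i,j}\rfloor\ge b_i\}$. In the range \eqref{eq:range}, the least time in which $\E\,\st_\delta(\bar x)\le\epsilon$ can be guaranteed in all dimensions is, up to absolute constants,
\[
\frac\Delta{\delta\epsilon^3}\sum_{i=1}^BL_i^2\tau_i .
\]
\end{corollary}

We now return to the three settings compared in \cite{keca}. Write $\sigma^2=\sum_i\sigma_i^2$. The optimal time is $\Delta/(\delta\epsilon^3)$ times the following factor.
\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Cores & Factor\\
\midrule
Sequential & one, with job time $h$ & $h(L^2+\sigma^2)$\\
ASSM & $P$ on a single block, each with job time $h$ & $h(L^2+\sigma^2/P)$\\
PASSM & one per block, with job times $h_i$ & $\sum_ih_i(L_i^2+\sigma_i^2)$\\
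\bottomrule
\end{tabular}
\end{center}
A partitioned system therefore pays a weighted average of its job times. This separates it from a synchronized one. Take exact gradients, equal $L_i$, one core with job time $B$, and $B-1$ cores with job time $1$. The factor is at most $2L^2$. A barrier after every job makes all job times equal to $B$, and the factor becomes $BL^2$ for every method.

When speeds vary, the capacity also depends on how the rounds of different blocks overlap. Take two blocks with $p_i=1/2$, $b_i=1$ and unit jobs, each idle during one half of $[0,T]$. If they are idle in the same half, $K(T)$ is of order $T$. If they are idle in different halves, $K(T)=O(1)$, although each block finishes just as many jobs.

\section{Conclusion}

With a randomized read and a shared clock, lock-free partitioned training reaches Clarke stationary points of arbitrary Lipschitz objectives on arbitrary schedules. One number, the capacity of the schedule, determines the best worst-case rate, and Algorithm~\ref{alg} attains that rate. The method has to store part of its past trajectory, and we have not tested it numerically. We leave open the optimal rate when one job may return several blocks of a fixed partition, and when memory traffic is charged as well.

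\appendix

\section{The Computation Model}

\subsection{Motivation}\label{app:example}

The conclusion of Theorem~\ref{thm:as} fails for the unmodified method of \cite{keca}. That method updates a block by $u_i\leftarrow mu_i+g_i$ and $x_i\leftarrow x_i-(1-m)\gamma_ku_i$, where $k$ is a local counter. Fix any $m\in(0,1)$, and take three scalar blocks with
\[
f(x)=\max\{x_1+x_3,\ x_2-x_3,\ -2\}.
\]
Start at $(0,0,1)$ with zero momentum. Use exact gradients, no delay, and the periodic order $3,1,3,2$. For $k\ge0$ put
\[
\nu_k=\frac{1-(-m)^{k+1}}{1+m},\qquad \gamma_k=\frac1{(1-m)\nu_k}\Big(\frac1{k+1}+\frac1{k+2}\Big).
\]
These step sizes are asymptotic to a constant times $1/k$.

By induction, after $k$ updates of block $3$ we have $x=(0,0,(-1)^k/(k+1))$. Indeed, the next partial derivative of block $3$ is $(-1)^k$, so its momentum becomes $(-1)^k\nu_k$. Block $1$ reads only when $x_3<0$, and block $2$ only when $x_3>0$. Each then sees a zero partial derivative and does not move.

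The iterates converge to the origin without ever meeting a kink. There $\partial f(0)=\operatorname{conv}\{(1,0,1),(0,1,-1)\}$. Every coordinate projection of this set contains $0$, yet its distance from $0$ is $1/\sqrt2$.

\subsection{The Algorithm from a Global Perspective}\label{app:global}

The shared memory holds a list of immutable records. The record of the commit at $T_{i,k+1}$ contains $x_i(\theta_{i,k})$, $u_{i,k}$, $u_{i,k+1}$, the stamps $\theta_{i,k},\theta_{i,k+1}$, and the new clock. Its vectors are prepared privately and do not depend on the current clock. The record is appended by a compare-and-swap on the head of the list, and a failed attempt requires recomputing only scalars. Cores that share a block append their job results in the same way.

The point $x(S)$ is a function of records that already exist, so concurrent writes cannot disturb a read. The cost is memory. Records must be kept back to the oldest interval from which a point may still be read, and their number grows with the delay.

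\subsection{Relationship to the Earlier Model}\label{app:compare}

We drop the bounded delays, the uniform integrability and the averaging condition of \cite[Assumptions 2.1, 2.3, 2.4]{keca}. Their almost sure bound on $g$ is replaced by bounds on its mean and variance. We assume that $f$ is bounded below, as training losses are.

In place of their condition on the averaged bias, we assume unbiasedness almost everywhere. This is the situation used in \cite{keca} to justify that condition. By Rademacher's theorem it holds for a finite sum of Lipschitz losses, provided the oracle returns the gradient of the sampled loss at almost every point. The sampling condition in Assumption~\ref{as:s} takes the place of their martingale difference condition.

\section{Proofs of the Theoretical Results}\label{app:proofs}

\subsection{Preliminaries}

For $\theta\in I_{i,k}$, let $\alpha_i(\theta)=\theta-\theta_{i,k}$ be the staleness of block $i$. The stamps and the clock depend only on the rounds and on $\kappa$. The first lemma is deterministic, and it does not use the bound $\kappa\le p_{\min}/4$.

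\begin{lemma}\label{lem:clock}
Suppose every round ends. Then $c(t)\to\infty$, and for all $\theta,N\ge0$,
\begin{equation}\label{eq:budget}
\sum_ip_i\alpha_i(\theta)\le\kappa(\theta),\qquad \sum_ip_i\sum_k|I_{i,k}\cap[0,N]|^2\le2\int_0^N\kappa .
\end{equation}
If $\kappa$ is constant, then $\frac12\kappa K(T)\le c(T)\le8\kappa K(T)$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto\theta-\kappa(\theta)$ is strictly increasing. By induction, the clock exceeds all existing stamps and increases strictly at each commit. If it had a finite limit $c_\infty$, all stamps would tend to $c_\infty$. Then \eqref{eq:clock} would give $\kappa(c_\infty)=0$, which is false.

Let $c_l$ be the clock after $l$ commits, with $c_{-1}=0$. For $\theta\in[c_{l-1},c_l)$, the stamps not exceeding $\theta$ are exactly those present after $l$ commits. Hence
\[
\sum_ip_i\alpha_i(\theta)=\theta-\big(c_l-\kappa(c_l)\big)\le\kappa(\theta).
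\]
Integrating over $[0,N]$ gives the second inequality in \eqref{eq:budget}.

Now let $\kappa$ be constant, $N=c(T)$ and $a_{i,k}=|I_{i,k}\cap[0,N]|$. Denote the objective in \eqref{eq:cap} by $\mathcal Q(\mu)$. For $t\le T$ we have $\theta_{i,k_i(t)}\le c(t)\le\min\{N,\theta_{i,k_i(t)+1}\}$, so
\begin{equation}\label{eq:cover}
\kappa=\sum_ip_i\big(c(t)-\theta_{i,k_i(t)}\big)\le\sum_ip_i\,a_{i,k_i(t)} .
\end{equation}
Integrate against any $\mu$, and use Cauchy--Schwarz and \eqref{eq:budget}. This gives $\kappa^2\le2\kappa N\mathcal Q(\mu)$, that is, $N\ge\kappa K(T)/2$.

Conversely, take $\mu=dc/N$ on $[0,T]$, with $c(0-)=0$. For $k\ge1$ we have $c(T_{i,k}-)\ge\theta_{i,k-1}$. Therefore $N\mu(R_{i,k})\le a_{i,k-1}+a_{i,k}$, where $a_{i,-1}=0$. By \eqref{eq:budget}, $\mathcal Q(\mu)\le8\kappa/N$.
\end{proof}

In Algorithm~\ref{alg} we have $\kappa\le p_{\min}/4$, so \eqref{eq:budget} gives $\alpha_i\le1/4$ and $w_{i,k}\le1/4$.

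Let $f_r(x)=\E_\omega f(x+r\omega)$. This function is $C^1$, with $\nabla f_r(x)=\E_\omega\nabla f(x+r\omega)\in\partial_rf(x)$. Also $|f_r-f_{r'}|\le L|r-r'|$ for $r,r'\ge0$. Put $G(\theta)=\nabla f_{\rho_\theta}(x(\theta))$, so that $\|G_i\|\le L_i$. For $\theta\in I_{i,k}$ put $u_i(\theta)=u_{i,k}$ and $u_i^+(\theta)=u_{i,k+1}$. Applying the chain rule on each interval where $\rho_\theta$ is constant gives, for $\theta\le\theta'$,
\begin{equation}\label{eq:chain}
\Big|f(x(\theta'))-f(x(\theta))+\gamma\int_\theta^{\theta'}\ip Gu\Big|\le2L\rho_\theta .
\end{equation}

We omit the block index from $w_{i,k},u_{i,k},g_{i,k},\theta_{i,k},\mathcal F_{i,k}$ and from the following quantities:
\[
\bar G_k=\frac1{w_k}\int_{I_{i,k}}G_i,\qquad \zeta_k=g_k-\bar G_k,\qquad D_k=u_{k+2}-u_{k+1}=w_k(g_k-u_{k+1}),\qquad D_{-1}=0 .
\]
The variables $\theta_{k+1},w_k,\bar G_k,u_{k+1}$ are $\mathcal F_k$-measurable, and $g_k$ is $\mathcal F_{k+1}$-measurable. The point $\hat x_{i,k}$ has a conditional density, so the two assumptions give
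\begin{equation}\label{eq:moments}
\E[\zeta_k\mid\mathcal F_k]=0,\qquad \E[\|\zeta_k\|^2\mid\mathcal F_k]\le\E[\|g_k\|^2\mid\mathcal F_k]\le L_i^2+\sigma_i^2/b_i\le2L_i^2 .
\end{equation}
Expanding $\|u_{k+1}+D_k\|^2$ yields the identity
\begin{equation}\label{eq:energy}
\begin{split}
w_k\ip{\bar G_k}{u_k}={}&w_k\|u_{k+1}\|^2+\tfrac12\big(\|u_{k+2}\|^2-\|u_{k+1}\|^2\big)-\tfrac12\|D_k\|^2\\
&-w_k\ip{\zeta_k}{u_{k+1}}-w_k\ip{\bar G_k}{D_{k-1}} .
\end{split}
\end{equation}

\begin{lemma}\label{lem:energy}
For $N>0$ let $\mathcal E_N=(\Delta+2L\rho)/\gamma+18L^2\int_0^N\kappa$. Then
\[
\E\int_0^N\|u^+\|^2\le2\mathcal E_N,\qquad \E\int_0^N\|u\|^2\le5\mathcal E_N,\qquad \E\sum_i\sum_{k:\,\theta_{k+1}\le N}\|D_k\|^2\le\mathcal E_N .
\]
\end{lemma}

\begin{proof}
Within this proof, define $w_k$ and $\bar G_k$ using $I_{i,k}\cap[0,N]$, with $\bar G_k=0$ if $w_k=0$. On the event $\{\theta_{k+1}>N\}\in\mathcal F_k$, replace $g_k$ by $\bar G_k$, and continue the recursion for $u_k$. This leaves $u$ and $u^+$ unchanged on $[0,N]$, and it preserves \eqref{eq:moments} and \eqref{eq:energy}. Set
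\[
A=\E\sum_{i,k}w_k\|u_{k+1}\|^2,\qquad V=\E\sum_{i,k}\|D_k\|^2,\qquad W=2L^2\int_0^N\kappa .
\]
By \eqref{eq:budget}, $\sum_{i,k}L_i^2w_k^2\le W$ on every path.

Convexity gives $\|u_{k+2}\|^2\le(1-w_k)\|u_{k+1}\|^2+w_k\|g_k\|^2$. Summing shows that $A\le\E\sum_{i,k}w_k\|g_k\|^2\le2L^2N$. Thus, for each block, the martingale $\sum_kw_k\ip{\zeta_k}{u_{k+1}}$ is bounded in mean square, and its sum has mean zero.

Sum \eqref{eq:energy} over $i$ and $k$. The left side is $\int_0^N\ip Gu$, which is at most $(\Delta+2L\rho)/\gamma$ by \eqref{eq:chain}. The telescoping term is nonnegative. Also $w_k|\ip{\bar G_k}{D_{k-1}}|\le\frac12L_i^2w_k^2+\frac12\|D_{k-1}\|^2$. Hence
\[
A\le(\Delta+2L\rho)/\gamma+V+W/2 .
\]
By \eqref{eq:moments} and $w_k\le1/4$, we have $V\le4W+A/2$. Together these give $A\le2(\Delta+2L\rho)/\gamma+9W\le2\mathcal E_N$ and $V\le\mathcal E_N$. Finally, $u_k=u_{k+1}-D_{k-1}$ gives $\E\int_0^N\|u\|^2\le2A+V/2$.
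\end{proof}

Next we pass from small momentum to stationarity of the whole vector. For $\theta\in I_{i,k}$ define
\[
\bar u_i(\theta)=(1-\alpha_i(\theta))u_{k+1}+\int_{\theta_k}^\theta G_i,\qquad M_i(\theta)=\sum_{l<k}w_l\zeta_l .
\]
The function $\bar u_i$ starts at $0$, has derivative $G_i-u_i^+$ between stamps, and jumps by $w_k\zeta_k$ at $\theta_{k+1}$. Therefore
\begin{equation}\label{eq:virtual}
\bar u(\theta)=\int_0^\theta(G-u^+)+M(\theta).
\end{equation}
Since $\alpha_i\le1/4$ and $\sum_iL_i^2\alpha_i^2\le L^2\kappa$, we also have
\begin{equation}\label{eq:compare}
\tfrac34\|u^+\|-L\sqrt\kappa\le\|\bar u\|\le\|u^+\|+L\sqrt\kappa .
\end{equation}
Put $\Phi=\|u\|+\|u^+\|+L\sqrt\kappa$, and
\[
\Phi^*(\theta)=\sup_{0<h\le1}\frac1h\int_\theta^{\theta+h}\Phi,\qquad M^*(\theta)=\sup_{0\le h\le1}\|M(\theta+h)-M(\theta)\| .
\]
Right continuity gives $\Phi\le\Phi^*$.

\begin{lemma}\label{lem:gold}
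If $\rho_\theta\le\delta/2$, then
\[
\st_\delta(x(\theta))\le2\big(1+2\gamma\Phi^*(\theta)/\delta\big)\big(3\Phi^*(\theta)+M^*(\theta)\big).
\]
\end{lemma}

\begin{proof}
Let $h_0=(1+2\gamma\Phi^*(\theta)/\delta)^{-1}$. For $h\le h_0$ we have $\|x(\theta+h)-x(\theta)\|\le\gamma h\Phi^*(\theta)\le\delta/2$. So $G(\theta+h)$ lies in the compact convex set $\partial_\delta f(x(\theta))$. By \eqref{eq:virtual},
\[
\int_\theta^{\theta+h}G=\bar u(\theta+h)-\bar u(\theta)+\int_\theta^{\theta+h}u^+-\big(M(\theta+h)-M(\theta)\big).
\]
Average over $h\in[0,h_0]$. The left side becomes $h_0/2$ times an element of $\partial_\delta f(x(\theta))$. On the right, each of the first three terms has norm at most $\Phi^*(\theta)$, and the last has norm at most $M^*(\theta)$.
\end{proof}

\subsection{Convergence with Probability One: Proof of Theorem~\ref{thm:as}}

The clock diverges by Lemma~\ref{lem:clock}. Since $\sup_N\mathcal E_N<\infty$, Lemma~\ref{lem:energy} and monotone convergence show that $\int_0^\infty\Phi^2$ and $\sum_{i,k}\|D_k\|^2$ have finite expectation. By \eqref{eq:budget}, $\sum_kw_k^2$ is bounded by a constant. Hence, for each block, the martingales $\sum_kw_k\zeta_k$ and $\sum_kw_k\ip{\zeta_k}{u_{k+1}}$ are bounded in mean square. We work on the event of probability one where they converge and the two quantities above are finite. There $M^*(\theta)\to0$.

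For fixed $h\in(0,1]$, \eqref{eq:virtual} and \eqref{eq:compare} give
\[
\|\bar u(\theta)\|\le\frac1h\int_\theta^{\theta+h}\Phi+Lh+\int_\theta^{\theta+h}\Phi+M^*(\theta).
\]
Both integrals tend to zero, so $\limsup\|\bar u(\theta)\|\le Lh$. As $h$ is arbitrary, $\bar u\to0$. Since $\kappa\to0$, \eqref{eq:compare} gives $u^+\to0$, and hence $u\to0$. Thus $\Phi^*\to0$, and Lemma~\ref{lem:gold} proves (ii).

Each term on the right of \eqref{eq:energy} now forms a convergent series; for the last term use Cauchy--Schwarz. A partial interval contributes at most $L_i\|u_k\|\to0$. So $\int_0^\theta\ip Gu$ converges as $\theta\to\infty$. By \eqref{eq:chain}, $f(x(\theta))$ is Cauchy, which completes (i).

If $x^*$ is an accumulation point, then $\partial_\delta f(x(\theta))\subset\partial_{2\delta}f(x^*)$ for arbitrarily large $\theta$. By (ii), $0\in\partial_{2\delta}f(x^*)$ for every $\delta>0$. The map $\partial f$ is upper semicontinuous with compact convex values, so $\bigcap_{\delta>0}\partial_\delta f(x^*)=\partial f(x^*)$. This proves (iii). \qed

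\subsection{Proof of Theorem~\ref{thm:rate}(a)}

The parameters satisfy $\kappa\le p_{\min}/4$ and $N\ge2$. Lemma~\ref{lem:energy} gives $\E\int_0^N\Phi^2\le22\mathcal E_N$. The one-sided Hardy--Littlewood maximal inequality gives $\int_0^{N-1}(\Phi^*)^2\le4\int_0^N\Phi^2$.

For fixed $\theta$, the event $\{\theta<\theta_{k+1}\le\theta+1\}$ lies in $\mathcal F_k$. Doob's inequality, applied in each block, gives
\[
\E M^*(\theta)^2\le8\,\E\sum_{i,k}L_i^2w_k^2\,\mathbf 1\{\theta<\theta_{k+1}\le\theta+1\}.
\]
By \eqref{eq:budget}, the integral of this bound over $[0,N-1]$ is at most $16L^2\kappa N\le\mathcal E_N$. Writing $e^2=\mathcal E_N/N$, we obtain
\[
\E\,\Phi^*(\Theta)^2\le176e^2,\qquad \E M^*(\Theta)^2\le2e^2 .
\]
Lemma~\ref{lem:gold} and Cauchy--Schwarz yield $\E\,\st_\delta(\bar x)\le84e\,(1+28\gamma e/\delta)$. With the stated parameters,
\[
e^2\le\frac{2\Delta}{\gamma N}+18L^2\kappa=\frac{\epsilon^2}{84000}+\frac{\epsilon^2}{80000}\le\Big(\frac\epsilon{200}\Big)^2 .
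\]
Thus $28\gamma e/\delta\le1$ and $\E\,\st_\delta(\bar x)\le168e\le\epsilon$. Finally, Lemma~\ref{lem:clock} gives $c(T)\ge N$ whenever $K(T)\ge2N/\kappa$, and $2N/\kappa\le7\cdot10^{10}\Delta L^2/(\delta\epsilon^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}(b)}

We cut $[0,T]$ into $Q$ stages and use a chain of $Q$ hidden coordinates. Each chain coordinate is concealed, until its stage ends, by a perturbation that is uniformly small but has a large gradient. We take $x_0=0$ and set
\[
\Lambda_i=\frac{L_i}{12\epsilon},\qquad \Lambda^2=\sum_i\Lambda_i^2,\qquad H=\frac{\Lambda^2}4,\qquad Q=\Big\lfloor\frac\Delta{42\delta\epsilon}\Big\rfloor .
\]
Condition \eqref{eq:range} gives $Q\ge2$, $Q\ge\Delta/(63\delta\epsilon)$ and $5\sqrt Q\le\Lambda_i$ for all $i$. In particular $H\ge1/p_{\min}$.

\paragraph{Step 1: stages and weights.}
Run the clock \eqref{eq:clock} on the given schedule with $\kappa\equiv1$. With $C_0=2\cdot10^{-6}$, Lemma~\ref{lem:clock} gives $c(T)\le8K(T)\le QH$. So the \emph{stages}
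\[
\mathcal T_q=\{t\in[0,T]:(q-1)H<c(t)\le qH\},\qquad q=1,\dots,Q,
\]
partition $[0,T]$. Some may be empty. For each round $R_{i,k}$ meeting $\mathcal T_q$, put $a^q_{i,k}=|I_{i,k}\cap[0,qH]|$. Then
\begin{equation}\label{eq:weights}
\sum_ip_i\,a^q_{i,k_i(t)}\ge1\quad(t\in\mathcal T_q),\qquad \sum_{i,k}p_i(a^q_{i,k})^2\le4H=\Lambda^2 .
\end{equation}
The first inequality follows as in \eqref{eq:cover}. For the second, a round containing some $t\in\mathcal T_q$ has $\theta_{i,k}\ge c(t)-1/p_i>(q-2)H$. The sum is therefore at most twice the integral of $\sum_ip_i\alpha_i\le1$ over an interval of length at most $2H$.

\paragraph{Step 2: the function.}
Its variable $z=(y,v)$ consists of a vector $y\in\R^Q$, assigned to block $1$, and a number of \emph{groups}. There is one group $v_{q,i,k}\in\R^{3b_i-2}$, assigned to block $i$, for each $q$ and each round $R_{i,k}$ meeting $\mathcal T_q$. For a vector of this length, with order statistics $v_{(1)}\le v_{(2)}\le\cdots$, let
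\[
X_i(v)=b_i^{-1/2}\sum_{l=b_i}^{2b_i-1}v_{(l)} .
\]
This trimmed sum is piecewise linear, positively homogeneous and $1$-Lipschitz. Adding $s$ to every entry increases it by $s\sqrt{b_i}$.

The round boundaries cut $\mathcal T_q$ into $J_q$ successive intervals, on each of which all $k_i(t)$ are constant. Let $\eta=1/(100Q\max_qJ_q)$. For the $j$-th interval and any $t$ in it, define
\[
\ell_{q,j}=\sum_i\Lambda_iX_i(v_{q,i,k_i(t)}).
\]
Then define, backwards in $j$,
\[
r_{q,J_q+1}=y_q,\qquad r_{q,j}=\operatorname{median}\{r_{q,j+1}-\eta,\ \ell_{q,j},\ r_{q,j+1}+\eta\},\qquad e_q=r_{q,1}-y_q .
\]
We have $|e_q|\le J_q\eta\le1/(100Q)$. On each cell of a finite polyhedral subdivision, either $e_q$ is constant, or
\begin{equation}\label{eq:piece}
e_q=\ell_{q,j}-y_q+\text{const}\quad\text{for some $j$, with }|\text{const}|\le1/(100Q).
\end{equation}

Let $\pi$ be the projection of $\R$ onto $[-1,1]$, and put
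\[
\phi(s)=(-1-s)_+-\min\{5,(s-1)_+\},\quad \psi(s)=\min\{1,(s-1)_+\},\quad \vartheta(s)=\min\{1,2(1-|s|)_+\}.
\]
With the convention $y_0=2$, define
\begin{gather*}
F(y)=\sum_{q=1}^Q\big[\phi(y_q)-\psi(y_{q-1})(1+\pi(y_q))\big],\qquad \chi_q(y)=\psi(y_{q-1})\min_{q'\ge q}\vartheta(y_{q'}),\\
\Psi(z)=F(y)-\sum_{q=1}^Q\chi_q(y)\,e_q(z).
\end{gather*}
Let $d_q$ be the vector whose $y_q$ entry is $1$, whose entries in each group $v_{q,i,k}$ equal $\Lambda_ia^q_{i,k}/(\Lambda^2\sqrt{b_i})$, and whose other entries vanish. By \eqref{eq:weights}, $\|d_q\|^2\le1+3\Lambda^{-2}\sum_{i,k}p_i(a^q_{i,k})^2\le4$.

\begin{lemma}\label{lem:psi}
We have $\Psi(0)\le-0.99$ and $-7Q-0.01\le\Psi(z)\le3\sqrt Q\|z\|$. Every $s\in\partial\Psi(z)$ has the following properties.
\begin{enumerate}
\item[(i)] Its $y$ part has norm at most $5\sqrt Q$, and its $v$ part in block $i$ has norm at most $\Lambda_i$.
\item[(ii)] $-19Q\le\ip sz\le3\sqrt Q\|z\|+1$.
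\item[(iii)] $\ip s{d_q}\le-0.97$ if $y_q<6$ and either $q=1$ or $y_{q-1}>2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Almost everywhere,
\[
\frac{\partial F}{\partial y_q}=\phi'(y_q)-\psi(y_{q-1})\pi'(y_q)-\psi'(y_q)(1+\pi(y_{q+1})),
\]
where the last term is absent for $q=Q$. This derivative lies in $[-3,0]$. It vanishes for $y_q>6$, and it is at most $-1$ under the conditions of (iii). The bounds on $\Psi$ follow from $F(0)=-1$, $F\ge-7Q$, $\|\nabla F\|\le3\sqrt Q$ and $|\Psi-F|\le0.01$.

The Clarke subdifferential is the convex hull of limits of gradients taken outside any null set \cite[Theorem 2.5.1]{clarke}. So it suffices to check (i)--(iii) almost everywhere for
\[
\nabla\Psi=\nabla F-\sum_qe_q\nabla\chi_q-\sum_q\chi_q\nabla e_q .
\]
Since $\|\nabla\chi_q\|\le3$, the middle sum has norm at most $0.03$. At most one $\chi_q$ is nonzero: for $q<q'$, positivity of $\chi_{q'}$ requires $y_{q'-1}>1$, which forces $\chi_q=0$. Now \eqref{eq:piece} gives (i).

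For (ii), note that $-18Q\le\ip{\nabla F}y\le3\sqrt Q\|z\|$ and $|\ip{\nabla\chi_q}y|\le4$. By \eqref{eq:piece} and homogeneity, $|\ip{\nabla e_q}z|\le2/(100Q)$. The two sums thus contribute at most $0.06$ in absolute value.

For (iii), each $\ell_{q,j}$ grows along $d_q$ at rate $\sum_ip_ia^q_{i,k_i(t)}\ge1$, and $y_q$ grows at rate $1$. Hence $\ip{\nabla e_q}{d_q}\ge0$. The other $e_{q'}$ are constant along $d_q$. So $\ip{\nabla\Psi}{d_q}\le-1+0.03$.
\end{proof}

\paragraph{Step 3: the instance.}
Let $U=\operatorname{diag}(U_1,\dots,U_B)$, where $U_i$ has $n_i$ rows and orthonormal columns indexed by the coordinates of $z$ assigned to block $i$. Put $R_*=100(19Q+2\Lambda)$ and
\[
\tilde f(x)=\max\big\{\Psi(U^\top x),\ 6\sqrt Q(\|x\|-R_*)\big\},\qquad f(x)=6\epsilon\delta\,\tilde f(x/\delta).
\]
By Lemma~\ref{lem:psi}, only the first piece is active when $\|x\|\le R_*/2+1$, and only the second when $\|x\|>2R_*$. The lemma also gives $f(0)-\inf f\le42\epsilon\delta Q\le\Delta$ and $\|\nabla_if\|\le6\epsilon\cdot2\Lambda_i=L_i$ almost everywhere.

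Let $\xi=(\xi_1,\dots,\xi_B)$, with $\xi_i$ uniform on $\{1,\dots,3b_i-2\}$. The linear map $\Pi_\xi$ leaves $y$ unchanged. In each group of block $i$, it multiplies entry $\xi_i$ by $3b_i-2$ and sets the other entries to zero. Let $s(z)$ be the least-norm element of $\partial\Psi(z)$. Define $g(x;\xi)=6\epsilon\,\tilde g(x/\delta;\xi)$, where
\[
\tilde g(x;\xi)=\begin{cases}U\Pi_\xi\,s(U^\top x)&\text{if the first piece of $\tilde f$ is strictly larger},\\ 6\sqrt Q\,x/\|x\|&\text{otherwise}.\end{cases}
\]
The mean of $\tilde g$ lies in $\partial\tilde f(x)$ for every $x$. At a tie this follows from Lemma~\ref{lem:psi}(ii), which shows that the second piece is strictly larger immediately further out along the ray. Since $f$ is semialgebraic, $\partial f=\{\nabla f\}$ almost everywhere. The variance of $g_i$ is at most
\[
(6\epsilon)^2(3b_i-3)\Lambda_i^2=\tfrac34(b_i-1)L_i^2\le\sigma_i^2 .
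\]
So Assumption~\ref{as:f} holds. From now on we work with $\tilde f$ and $\tilde g$.

\begin{lemma}\label{lem:nonstat}
If $\|x\|>3R_*$, or if $z=U^\top x$ has $y_Q\le4$, then every element of the Goldstein subdifferential of $\tilde f$ at $x$ with radius $1$ has norm at least $0.18$.
\end{lemma}

\begin{proof}
For $\|x'-x\|\le1$, the set $\partial\tilde f(x')$ lies in the convex hull of the subgradients of the active pieces. If $\|x\|>R_*/2$, the cosine of the angle between $x$ and $x'$ exceeds $0.99$. This settles the case $\|x\|>3R_*$, where only the second piece is active.

Otherwise, let $q\ge1$ be the first index with $y_q\le4$. Then Lemma~\ref{lem:psi}(iii) applies at every $U^\top x'$. If $\|x\|\le R_*/2$, only the first piece is active, and testing against $Ud_q$ gives the bound $0.97/2$.

If $\|x\|>R_*/2$, test against $d=Ud_q-3x/\|x\|$, which has norm at most $5$. For $s\in\partial\Psi(U^\top x')$, parts (i) and (ii) give $\ip s{U^\top x}\ge-19Q-2\Lambda$. Hence
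\[
\ip{Us}d\le-0.97+6(19Q+2\Lambda)/R_*\le-0.9 .
\]
The gradient of the second piece has inner product at most $6\sqrt Q(2-2.97)\le-0.9$ with $d$. Every convex combination therefore has norm at least $0.9/5$.
\end{proof}

\paragraph{Step 4: what a job can reveal.}
Fix the samples of all jobs and the random seed of the method. For $t\in\mathcal T_q$, let the set $\mathcal R(t)$ of \emph{released} coordinates consist of:
\begin{itemize}
\item $y_{q'}$ and all groups $v_{q',i,k}$ with $q'<q$;
\item all groups $v_{q,i,k}$ with $T_{i,k+1}\le t$;
\item entry $\xi_i$ of $v_{q,i,k_i(t')}$, for each job of block $i$ with sample $\xi$ that started at a time $t'\in\mathcal T_q$ and finished by $t$.
\end{itemize}
These sets increase with $t$ and do not depend on $U$. By the definition of a round, each \emph{current} group $v_{q,i,k_i(t)}$ has at most $b_i-1$ released entries. Groups of later rounds have none. Put $\lambda=\eta/(4\sum_i\Lambda_i\sqrt{b_i})$.

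\begin{lemma}\label{lem:hide}
Let $t\in\mathcal T_q$, and suppose all coordinates of $z$ outside $\mathcal R(t)$ have absolute value at most $\lambda$. Then, near $z$, the function $\Psi$ depends only on $\mathcal R(t)$ and the current groups.
\end{lemma}

\begin{proof}
Work in the neighborhood where the unreleased coordinates are smaller than $2\lambda$ in absolute value. For $q'\ge q$ we have $|y_{q'}|\le\eta/2$, so
\[
\phi(y_{q'})=\psi(y_{q'})=0,\qquad \vartheta(y_{q'})=1,\qquad \pi(y_{q'})=y_{q'} .
\]
The terms of $\Psi$ with index above $q$ vanish. Those with index below $q$ depend only on released coordinates. The terms with index $q$ add up to
\[
-\psi(y_{q-1})(1+y_q+e_q)=-\psi(y_{q-1})(1+r_{q,1}).
\]
Let $t$ lie in the $j$-th interval of $\mathcal T_q$. For $j'\ge j$, each group in $\ell_{q,j'}$ has at most $b_i-1$ released entries. Its middle $b_i$ order statistics therefore lie in $[-2\lambda,2\lambda]$, and so $|\ell_{q,j'}|\le\eta/2$. Backward induction from $r_{q,J_q+1}=y_q$ gives $r_{q,j'}=\ell_{q,j'}$ for all $j'\ge j$. Thus $r_{q,1}$ is a function of $\ell_{q,1},\dots,\ell_{q,j}$, which involve only finished and current rounds.
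\end{proof}

Consider a job of block $i$ that starts at $t$ and finishes at $t^+\le T$. If $z$ satisfies the hypothesis of the lemma, then block $i$ of $\Pi_\xi s(z)$ is supported in $\mathcal R(t^+)$.

\paragraph{Step 5: random rotation.}
Draw the $U_i$ independently and uniformly. Jobs finishing after $T$ do not affect the output, and we ignore them. Consider the \emph{censored} run, in which a job finishing at $t^+$ sets the entries of $\Pi_\xi s(U^\top x)$ outside $\mathcal R(t^+)$ to zero before multiplying by $U$. Its answer, together with the value $\tilde f(x)$, is a function of $x$, of $U^\top x$, and of the columns of $U$ indexed by $\mathcal R(t^+)$.

Let $x^1,\dots,x^{\bar a}$ be the queries of this run, ordered by their start times $t_1\le\dots\le t_{\bar a}$. We count the output as the last query, with $t_{\bar a}=T$. Call the run \emph{good} if, for each $a$, either $\|x^a\|>3R_*$ or all coordinates of $U^\top x^a$ outside $\mathcal R(t_a)$ have absolute value at most $\lambda$.

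Let $\bar d$ be the dimension of $z$, and $n_{\min}=\min_in_i$. Fix $a$ and a column $\mathbf u$ whose index is outside $\mathcal R(t_a)$, and condition on all other columns. Then $\mathbf u$ is uniform on the unit sphere of a subspace $\mathcal V$ of dimension at least $n_{\min}-\bar d$. For $l\le a$, the query $x^l$ is a function of $\ip{\mathbf u}{x^1},\dots,\ip{\mathbf u}{x^{l-1}}$.

Apply Gram--Schmidt to the projections of $x^1,\dots,x^a$ onto $\mathcal V$. When a projection depends linearly on the earlier ones, insert a new unit vector of $\mathcal V$ by a fixed measurable rule. This gives orthonormal vectors $o_1,\dots,o_a$, where $o_l$ is a function of $\ip{\mathbf u}{o_1},\dots,\ip{\mathbf u}{o_{l-1}}$. Given these inner products, the part of $\mathbf u$ orthogonal to $o_1,\dots,o_{l-1}$ is uniform on a sphere of radius at most $1$ in their orthogonal complement in $\mathcal V$. This follows by induction on $l$ from rotation invariance. Hence
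\[
\E\ip{\mathbf u}{o_l}^2\le\frac1{n_{\min}-\bar d-\bar a},\qquad \ip{\mathbf u}{x^a}^2\le\|x^a\|^2\sum_{l\le a}\ip{\mathbf u}{o_l}^2 .
\]
By Markov's inequality and a union bound, the run fails to be good with probability at most
\[
\frac{9R_*^2\,\bar d\,\bar a^2}{\lambda^2(n_{\min}-\bar d-\bar a)} .
\]
This is at most $0.01$ once $n_{\min}$ exceeds a threshold that depends only on the schedule and the parameters.

On a good run, censoring changes no answer. For $\|x^a\|\le3R_*$ this follows from Lemma~\ref{lem:hide}, and for larger queries the oracle uses the second piece. By induction on $a$, the true run then coincides with the censored one. The coordinate $y_Q$ is never released, so Lemma~\ref{lem:nonstat} applies to the output. In the original scale,
\[
\st_\delta(\bar x)\ge6\epsilon\cdot0.18=1.08\,\epsilon .
\]
This holds with probability at least $0.99$ over $U$, for every choice of samples and seed. By Fubini's theorem, there is a fixed $U$ for which it holds with probability at least $0.99$ over the samples and the seed. \qed

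\subsection{Proof of Corollary~\ref{cor}}

An interval of length $t$ contains at most $\lfloor t/h_{i,j}\rfloor$ complete jobs of core $j$. So each round of block $i$ lasts at least $\tau_i$. A core with $h_{i,j}\le\tau_i$ starts a new job within time $\tau_i$ of the beginning of a round. So each round lasts at most $2\tau_i$.

Put $\bar\tau=\sum_ip_i\tau_i$. Taking $\mu$ uniform in \eqref{eq:cap} gives $K(T)\ge T/(2\bar\tau)$. Theorem~\ref{thm:rate}(a) then gives the upper bound, since $L^2\bar\tau=\sum_iL_i^2\tau_i$.

If $T\ge\max_i\tau_i$, at most $2T/\tau_i$ rounds of block $i$ meet $[0,T]$. Cauchy--Schwarz gives $\sum_k\mu(R_{i,k})^2\ge\tau_i/(2T)$, and hence $K(T)\le2T/\bar\tau$. Take $T=\frac12C_0\Delta L^2\bar\tau/(\delta\epsilon^3)$. Condition \eqref{eq:range} implies $\Delta L_{\min}^2/(\delta\epsilon^3)\ge10^6$, so this $T$ is at least $\max_i\tau_i$. Theorem~\ref{thm:rate}(b) applies and gives the lower bound. \qed

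\end{document}
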